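# A Short Proof That Random Counterexamples Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin and Dohrn (2017) proved that when counterexamples are random, their Max-Min algorithm learns any one of $n$ concepts with an expected number of proper equivalence queries no larger than $\log_2 n$. We give a short proof of this theorem, for the same algorithm and with the same bound. The proof consists of one identity and one induction. It also shows that Max-Min simply queries a consistent concept whose average agreement with the consistent concepts is greatest.

**Keywords:** Proper Equivalence Query, Random Counterexample, Exact Learning

## 1. Introduction

In exact learning, a *teacher* holds one row of a known $n \times m$ boolean matrix, and a *learner* must find out which. The rows are concepts, the columns are examples, and the teacher's row is the *target*. In a *proper equivalence query* the learner names a row. The teacher says "yes" if that row is the target, and otherwise names a *counterexample*, a column in which the two rows differ. The learner discards the rows that contradict the answer and is finished when one row is left.

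A teacher who picks counterexamples adversarially can force $n-1$ queries. Angluin and Dohrn (2017) considered a teacher who instead draws each counterexample from a known distribution, conditioned on the columns where the query is wrong. Their main result (Theorem 21 of their paper) is that the Max-Min algorithm then makes at most $\log_2 n$ queries in expectation, for every matrix, distribution and target. The hard part is to show that some row eliminates half of the rows in expectation, whatever the target may be.

For an example of such a row, take an identity matrix and append a row of zeros. Angluin and Dohrn observe that querying random consistent rows can take linearly many queries here, while a single query with the zero row reveals the target. The zero row is also the row that agrees most often with the others. We show that this property always picks out a good query. Give each row a *score*, the probability that it agrees with a random row in a random column. Then a query eliminates at least half of the rows in expectation exactly when its score is at least that of the target. A row of maximum score therefore works against every target.

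Section 2 describes earlier proofs, and Section 3 fixes notation. The whole proof is Lemma 4 in Section 4 together with Theorem 6 in Section 5, and the only outside fact it uses is Jensen's inequality. Section 6 compares our score with two earlier ones, and Section 7 closes with a summary and a question.

## 2. Related work

Equivalence queries are due to Angluin (1988). If queries need not be rows of the matrix, the Halving Algorithm (Littlestone, 1988) achieves $\log_2 n$ by querying the majority vote of the consistent rows.

Angluin and Dohrn (2017) obtain their good row indirectly. They define *deficient cycles* in a weighted graph on the rows. They exclude cycles of length 2, then cycles of length 3 by partitioning the columns and adding three inequalities, and then longer cycles by induction. A pigeonhole argument finally yields the row. Chase et al. (2024) carry this method over to the Littlestone dimension $d$ and obtain an expected $2d$ queries. They treat all cycle lengths together by summing over the bipartitions of a cycle.

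Bhatia (2021) gave a simpler algorithm, which queries the consistent row closest to the majority vote. He showed that it eliminates a quarter of the rows in expectation, which gives the bound $\log_{4/3} n \approx 2.41 \log_2 n$.

The shortest earlier arguments we know are the two of Braverman et al. (2026). The first uses the minimax theorem to obtain a randomized learner making an expected $O(\log n)$ queries, and it extends to an $O(d)$ bound for a wider class of *symmetric* teachers. The second is the closest to ours. It scores a row by the probability that fixing a random column to that row's value preserves the Littlestone dimension. Querying a row of maximum score lowers the dimension with constant probability, which gives $O(d)$ queries. These results, like Bhatia's, cover ground that ours does not, but they do not analyze Max-Min or give the bound $\log_2 n$.

We take from Bhatia and from Braverman et al. the idea of maximizing an average over all columns and cancelling the columns where query and target agree. Both average the indicator of an auxiliary event, bound the probability of a favorable counterexample, and then convert that probability into progress. We average the eliminated fraction itself. The cancellation then gives an exact formula for the quantity that Max-Min optimizes. No majority hypothesis, dimension or game is needed, and no constant is lost.

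Two other ingredients have precedents. A row of maximum score minimizes the total weighted Hamming distance to the consistent rows, and Emamjomeh-Zadeh and Kempe (2017) query such a median in interactive learning on graphs. Their minimum is over all vertices of the graph, which on the boolean cube gives the majority vote. Also, bounding an exponential moment of a stopping time is a standard device. Our use of it merges Theorem 21, Lemma 22 and Theorem 23 of Angluin and Dohrn into one induction.

## 3. Preliminaries

We keep the notation of Angluin and Dohrn (2017). Rows and columns are numbered from 0, and logarithms have base 2.

**Definition 1** *A **concept space** is an $n \times m$ boolean matrix $C$ with distinct rows. An **example distribution** $\pi$ gives each column a positive probability. For rows $i \neq j$, let*

$$\Delta(i,j) = \{k : C_{ik} \neq C_{jk}\}.$$

*If the target is $t$ and the learner queries $h \neq t$, the teacher returns a fresh draw from $\pi$ conditioned on $\Delta(h,t)$.*

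Angluin and Dohrn also ask that the columns be distinct. We do not need this, so every nonempty set of rows of $C$ is again a concept space, with the same $\pi$.

A counterexample $k$ to row $i$ eliminates exactly the rows that agree with $i$ in column $k$. The next definition measures how many there are.

**Definition 2** *The **column vote** $V(i,k)$ is the fraction of rows $j$ with $C_{jk} = C_{ik}$. The **elimination graph** has an edge from each row $i$ to each other row $j$, of weight*

$$E(i,j) = \frac{1}{\pi(\Delta(i,j))} \sum_{k \in \Delta(i,j)} \pi(k)\, V(i,k).$$

*Row $i$ is **$\frac12$-informative** if $E(i,j) \geq \frac12$ for all $j \neq i$.*

Thus $E(i,j)$ is the expected fraction of rows eliminated by querying $i$ when the target is $j$. We add one definition to theirs.

**Definition 3** *The **score** of row $i$ is its average vote over all columns:*

$$s(i) = \sum_{k} \pi(k)\, V(i,k).$$

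## 4. Elimination graphs

The scores of its two endpoints decide whether an edge has weight at least $\frac12$.

**Lemma 4** *For rows $i \neq j$, we have $E(i,j) \geq \frac12$ if and only if $s(i) \geq s(j)$. Hence the $\frac12$-informative rows are exactly the rows of maximum score, and at least one exists.*

**Proof** We have $V(j,k) = V(i,k)$ for $k \notin \Delta(i,j)$, and $V(j,k) = 1 - V(i,k)$ for $k \in \Delta(i,j)$. Therefore

$$s(i) - s(j) = \sum_{k \in \Delta(i,j)} \pi(k)\big(2V(i,k) - 1\big) = \pi(\Delta(i,j)) \cdot \big(2E(i,j) - 1\big), \tag{1}$$

and $\pi(\Delta(i,j)) > 0$. ■

## 5. The Max-Min learning algorithm

**Definition 5** *While at least two rows remain, the **Max-Min algorithm** queries a remaining row $h$ that maximizes $\min_{j \neq h} E(h,j)$, and deletes the rows that contradict the answer. (The answer "yes" leaves only $h$.) Both the minimum and $E$ refer to the concept space of remaining rows. Ties may be broken in any way.*

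**Theorem 6** *Let $Q$ be the number of queries made by the Max-Min algorithm, for any concept space with $n$ rows, any example distribution and any target $t$. Then $\mathbb{E}[2^Q] \leq n$, and consequently*

$$\mathbb{E}[Q] \leq \log n.$$

**Proof** We prove the first bound by induction on $n$. If $n = 1$ then $Q = 0$. Let $n \geq 2$, fix the first query $h$, and let $R$ be the number of rows left after the answer, so that $1 \leq R < n$.

By Lemma 4 some row is $\frac12$-informative, and therefore so is the maximizer $h$. If $h \neq t$ this gives $\mathbb{E}[R] = n(1 - E(h,t)) \leq n/2$, and if $h = t$ then $R = 1 \leq n/2$. Given the answer, the other $Q-1$ queries form a run of Max-Min on the $R$ remaining rows. The inductive hypothesis thus yields

$$\mathbb{E}[2^Q] = 2\,\mathbb{E}[2^{Q-1}] \leq 2\,\mathbb{E}[R] \leq n.$$

The second bound follows because $2^{\mathbb{E}[Q]} \leq \mathbb{E}[2^Q]$ by Jensen's inequality. ■

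This completes the proof of the main theorem. Two further results of Angluin and Dohrn come with it. Their Theorem 17 says that no cycle of the elimination graph has all weights at most $\frac12$ and some weight below $\frac12$. Indeed, by (1) the score would never fall along such a cycle and would rise at least once. Their Theorem 23 is the following high probability bound.

**Corollary 7** *For $0 < \delta < 1$, the Max-Min algorithm makes fewer than $\log(n/\delta)$ queries with probability at least $1-\delta$.*

**Proof** By Markov's inequality and Theorem 6, $\mathbb{P}[2^Q \geq n/\delta] \leq \delta$. ■

The identity also simplifies the algorithm. Computing every edge weight directly takes on the order of $n^2 m$ arithmetic operations, but none of the weights is needed.

**Corollary 8** *In a concept space with $n \geq 2$ rows, the rows that Max-Min may query are exactly the rows of maximum score. They can be found with $O(nm)$ arithmetic operations.*

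**Proof** Max-Min queries a $\frac12$-informative row, which has maximum score by Lemma 4. If several rows have maximum score, then by (1) the edges between them have weight $\frac12$. Each such row $i$ then has $\min_{j \neq i} E(i,j) = \frac12$, so they are tied under the Max-Min rule as well. One pass over the matrix gives the column sums, and a second gives the scores. ■

## 6. Comparison with earlier scores

One may ask whether the deterministic rules of Bhatia (2021) and Braverman et al. (2026) already select a $\frac12$-informative row, so that only their analysis needed sharpening. A small example shows that they do not. Take

$$C = \begin{pmatrix} 0&0&0&0&0 \\ 1&0&0&0&0 \\ 1&1&0&0&1 \\ 1&1&1&0&0 \\ 1&1&1&1&0 \end{pmatrix},$$

with $\pi$ proportional to $(1,1,1,1,w)$. The scores of rows $0, \ldots, 4$ are proportional to

$$10+4w, \quad 13+4w, \quad 14+w, \quad 13+4w, \quad 10+4w.$$

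First let $w = \frac12$. The majority vote is $(1,1,0,0,0)$, and the unique closest row is row 2, so Bhatia's rule queries it. But row 1 has a higher score, and $E(2,1) = 7/15$.

Now let $w = \frac14$. The Littlestone dimension of a set of rows is an integer no larger than the logarithm of the size of the set. It is at least 2 if some column splits the set into two parts of at least two rows each (Littlestone, 1988). Hence $C$ has dimension 2, and fixing one column preserves the dimension exactly when column 0, 3 or 4 is given its majority value. Only rows 1 and 3 have all three of these values, so the rule of Braverman et al. queries one of them. But row 2 has a higher score, and $E(1,2) = E(3,2) = 12/25$.

## 7. Discussion

We have derived the $\log_2 n$ bound for the Max-Min algorithm from identity (1), which expresses each edge weight of the elimination graph through a difference of two scores. The same identity shows that Max-Min is a proper counterpart of the Halving Algorithm. Both maximize average agreement with the consistent rows: the Halving Algorithm over all boolean vectors, and Max-Min over the consistent rows themselves.

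The identity relies on all counterexamples coming from one distribution $\pi$. It is not enough that the teacher be symmetric in the sense of Braverman et al. (2026), that is, indifferent to which of two rows is the query and which is the target. On the $3 \times 3$ identity matrix, a teacher who returns column $i$ for the pair of rows $\{i, (i+1) \bmod 3\}$ is symmetric, yet leaves no row $\frac12$-informative. It would be interesting to know which symmetric teachers still allow a deterministic proper learner to achieve an expected $\log_2 n$ queries.
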